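# A Short Proof of the Wasserstein Certificate for Smoothed Probabilistic Forecasters

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding Gaussian noise to the input of a probabilistic forecaster limits how fast an adversary can move the forecast distribution. Yoon, Park, Ryu and Wang (2022) bounded this speed, in the 1-Wasserstein distance, by an integral that depends only on the unperturbed forecast. We give a short, self-contained proof of their theorem. We write the perturbed forecast as a reweighting of the unperturbed one and separate the linear part of the weight. The linear part gives the bound in one line, and the rest is quadratically small. The argument needs no gradients, no integration along a path of inputs, and no exchange of a limit with an integral. It works under a weaker hypothesis and also gives the exact value of the speed.

## 1 INTRODUCTION

Inventory and capacity decisions often rest on the whole predicted distribution of a time series, so that distribution should respond mildly to small corruptions of the observed history. Randomized smoothing enforces this by running a given forecaster on a noisy copy of its input. The main theorem of Yoon et al. (2022) quantifies the effect. If the noise is Gaussian with scale $\sigma$ and the smoothed forecast has cumulative distribution function (cdf) $G$, then its local sensitivity in the 1-Wasserstein distance is at most

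$$\frac1\sigma\int_{-\infty}^{\infty}\phi\big(\Phi^{-1}(G(r))\big)\,dr,$$

where $\phi$ and $\Phi$ are the standard normal density and cdf. The only assumption is that this integral stays bounded near the given input.

The original proof estimates a gradient at every point between the clean and the perturbed input. It must then pass to the limit under an integral over the unbounded range of $r$, in order to return to the clean input. We avoid both tasks by taking all expectations at the clean input.

**Contributions.** We prove the theorem at full strength from one identity, a one-line Gaussian inequality, and the power series of the exponential. The proof needs the integral to be finite at only $2T+1$ inputs, where $T$ is the length of the history. The same computation gives a bound for perturbations of positive size and a formula for the sensitivity. We also show that finiteness at the clean input alone is not enough.

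### 1.1 Related Work

**Certificates for probabilistic predictors.** The closest work is Yoon et al. (2022), which contains the only earlier proof of the theorem that we know of. We keep its starting point, the expression of the Wasserstein distance through cdfs. Liu et al. (2023) treat multivariate forecasts and bound the uniform distance between cdfs, which does not control the Wasserstein distance for unbounded outputs. Figueiredo et al. (2026) certify coverage probabilities of stochastic predictors.

**Smoothing of bounded functions.** Cohen et al. (2019) derived the sharp certificate for classifiers from the Neyman–Pearson lemma. Chiang et al. (2020) and Kumar et al. (2020) applied such bounds to quantiles and cdfs. The infinitesimal form, our Lemma 4, appears in Salman et al. (2019) and Levine et al. (2019), and as a semigroup gradient bound in Bakry and Ledoux (1996). We prove it by the usual multiplier argument for the Neyman–Pearson lemma, which also underlies the variational formula of Rockafellar and Uryasev (2000). Neither the lemma nor that argument is new.

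**Likelihood ratios.** Expressing a change of parameter as a change of weight is standard in sensitivity analysis (Glynn, 1990). A split of the Gaussian likelihood ratio into a linear part and a residual appears in Zhang and Frank (2026), who certify the mean of a smoothed regressor under a variance bound. Our forecasts may have infinite variance, so we bound the residual by finitely many other Gaussian weights.

## 2 PRELIMINARIES

### 2.1 Smoothed Forecasters

A forecaster $f$ assigns to each history $x\in\mathbb R^T$ a real random variable $f(x)$ with cdf $F_x$. As usual, $F_x(r)$ is measurable in $x$. Fix $\sigma>0$ and let $Z$ be a standard Gaussian vector in $\mathbb R^T$. The smoothed forecast at $x$ is the distribution with cdf

$$G_x(r)=\mathbb E\,[F_{x+\sigma Z}(r)].$$

### 2.2 Measuring Robustness

We use the classical formula for the 1-Wasserstein distance between distributions on the line with cdfs $G$ and $H$ (Vallender, 1974):

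$$W_1(G,H)=\int_{-\infty}^\infty|G(r)-H(r)|\,dr.$$

This is the only result we quote without proof. The local sensitivity of the smoothed forecaster is

$$\mathrm{Ro}(x;\sigma)=\limsup_{\|\delta\|_2\to0}\frac{W_1(G_x,G_{x+\delta})}{\|\delta\|_2}.$$

Set $\mathcal I(p)=\phi(\Phi^{-1}(p))$ for $0<p<1$, with $\mathcal I(0)=\mathcal I(1)=0$, and define

$$J(x)=\int_{-\infty}^\infty\mathcal I(G_x(r))\,dr\in[0,\infty].$$

We write $e_1,\dots,e_T$ for the coordinate vectors of $\mathbb R^T$.

## 3 THEORY

This section states the results and compares the argument with the alternatives. All proofs are in Appendix A.

### 3.1 The Certificate Against $l_2$ Perturbations

**Theorem 1.** *Suppose that, for some $\rho>0$, the function $J$ is finite at $x$ and at the $2T$ points $x\pm\rho e_i$. Then there is $K<\infty$ such that*

$$W_1(G_x,G_{x+\delta})\le\frac{J(x)}{\sigma}\|\delta\|_2+K\|\delta\|_1^2\qquad\text{whenever }\|\delta\|_1\le\rho. \tag{1}$$

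*Consequently,*

$$\mathrm{Ro}(x;\sigma)\le\frac1\sigma\int_{-\infty}^\infty\phi\big(\Phi^{-1}(G_x(r))\big)\,dr. \tag{2}$$

If $J$ is locally bounded at $x$, the hypothesis holds for every small $\rho$. Theorem 1 therefore contains Theorem 1 of Yoon et al. (2022). The constant in (2) is optimal, since both sides equal $1$ for $f(x)=x_1$.

**The underlying identity.** Fix $r$, and put $h=F_{x+\sigma Z}(r)$ and $v=\delta/\sigma$. The proof rests on

$$e^{\|v\|_2^2/2}\big(G_{x+\delta}(r)-G_x(r)\big)=\operatorname{Cov}\big(h,\,e^{v\cdot Z}\big).$$

Expand the exponential. The constant term has zero covariance with $h$. The linear term contributes at most $\|v\|_2\,\mathcal I(G_x(r))$ in absolute value. The other terms contribute at most $\|\delta\|_1^2$ times a fixed integrable function of $r$.

If the linear term is kept as it is, the same computation evaluates the sensitivity.

**Corollary 2.** *Under the hypothesis of Theorem 1,*

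$$\mathrm{Ro}(x;\sigma)=\frac1\sigma\sup_{\|u\|_2=1}\int_{-\infty}^\infty\big|\mathbb E[F_{x+\sigma Z}(r)\,(u\cdot Z)]\big|\,dr.$$

### 3.2 Comparison With Other Arguments

**The original proof.** Yoon et al. (2022) differentiate the Gaussian density along a segment, exchange integrals, change variables, and apply the extremal inequality of Salman et al. (2019). This gives

$$W_1(G_x,G_{x+\delta})\le\frac{\|\delta\|_2}{\sigma}\int_0^1J(x+t\delta)\,dt.$$

To replace the average by $J(x)$ in the limit, they invoke continuity of $y\mapsto G_y(r)$ and dominated convergence, on the ground that $J$ is locally bounded. That step needs a further argument. A family of functions with bounded integrals need not have an integrable majorant, and Fatou's lemma gives the inequality in the opposite direction.

In our proof the leading term is $J(x)$ from the outset, so the segment, the continuity statement and the convergence theorem all drop out. The tails in $r$ are handled by the elementary estimate in Step 3 of Appendix A.2.

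**Integrating the classification certificate.** The results of Cohen et al. (2019) and Salman et al. (2019) confine $G_{x+\delta}(r)$ between the two values $\Phi\big(\Phi^{-1}(G_x(r))\pm\|\delta\|_2/\sigma\big)$. It is tempting to integrate this band over $r$ and let $\delta\to0$. Part (b) below shows that this cannot prove the full theorem. Part (a) shows that any proof must use more than $J(x)<\infty$.

**Lemma 3.** *Let $T=\sigma=1$.*

*(a) There is a forecaster with $J(0)<\infty$ and $\mathrm{Ro}(0;1)=\infty$.*

*(b) There is a forecaster for which $J$ is finite and constant, but the band above has infinite area for every $\delta\ne0$.*

## 4 CONCLUSION

The Wasserstein certificate for a smoothed forecaster is a bound on the linear term of a Gaussian likelihood ratio. Expanding that ratio at the clean input proves the certificate directly, with a quadratic error term. Only $2T$ neighboring inputs enter the argument, and their sole role is to make the error term finite.

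## A PROOFS OF THE RESULTS

Sections A.1 and A.2 form the complete proof of Theorem 1.

### A.1 Correlation of a Bounded Variable With a Gaussian

**Lemma 4** (Salman et al., 2019; Levine et al., 2019). *If $N$ is standard normal and $h$ is a $[0,1]$-valued random variable on the same space, then $|\mathbb E[hN]|\le\mathcal I(\mathbb Eh)$.*

*Proof.* If $\mathbb Eh\in\{0,1\}$, then $h$ is almost surely constant and both sides vanish. Otherwise write $\mathbb Eh=\Phi(a)$. Then

$$\mathbb E[hN]+a\Phi(a)=\mathbb E[h(N+a)]\le\mathbb E[\max(N+a,0)]=\phi(a)+a\Phi(a).$$

The same holds with $-N$ in place of $N$. ∎

### A.2 Proof of Theorem 1

Put $v=\delta/\sigma$, $\theta=\|\delta\|_1/\rho\le1$, $c=\rho/\sigma$, and $V=\{\pm ce_1,\dots,\pm ce_T\}$. For a fixed $r$, let $h=F_{x+\sigma Z}(r)$ and $p=\mathbb Eh=G_x(r)$.

**Step 1: Reweight.** Completing the square in the Gaussian density gives, for every $w\in\mathbb R^T$,

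$$\mathbb E[h\,e^{w\cdot Z}]=e^{\|w\|_2^2/2}\,G_{x+\sigma w}(r),\qquad \mathbb E[e^{w\cdot Z}]=e^{\|w\|_2^2/2}. \tag{3}$$

Write $e^{v\cdot Z}=1+v\cdot Z+R$. Since $h-p$ and $v\cdot Z$ have mean zero,

$$e^{\|v\|_2^2/2}\big(G_{x+\delta}(r)-G_x(r)\big)=\mathbb E[(h-p)e^{v\cdot Z}]=\mathbb E[h\,(v\cdot Z)]+\mathbb E[(h-p)R]. \tag{4}$$

By Lemma 4, the first term on the right is at most $\|v\|_2\,\mathcal I(G_x(r))$ in absolute value.

**Step 2: Bound the remainder.** As $|v\cdot Z|\le\theta c\|Z\|_\infty$, the exponential series gives

$$|R|\le\sum_{k\ge2}\frac{(\theta c\|Z\|_\infty)^k}{k!}\le\theta^2e^{c\|Z\|_\infty}\le\theta^2\sum_{w\in V}e^{w\cdot Z}.$$

Multiply by $|h-p|\le h(1-p)+p(1-h)$ and take expectations using (3):

$$\big|\mathbb E[(h-p)R]\big|\le\theta^2e^{c^2/2}\sum_{w\in V}B_{x+\sigma w}(r),\qquad B_y:=G_y(1-G_x)+G_x(1-G_y). \tag{5}$$

**Step 3: Integrate over $r$.** For $a\ge1$ we have $\Phi(-a)\le\int_a^\infty s\phi(s)\,ds=\phi(a)$. Hence $\min(q,1-q)\le\mathcal I(q)$ for $q$ near $0$ or $1$. The function $B_y$ is at most $G_x+G_y$ and at most $(1-G_x)+(1-G_y)$, so

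$$B_y(r)\le\mathcal I(G_x(r))+\mathcal I(G_y(r))\qquad\text{for all large }|r|.$$

Being bounded, $B_y$ is therefore integrable whenever $J(x)$ and $J(y)$ are finite. By the hypothesis,

$$K:=\rho^{-2}e^{c^2/2}\sum_{w\in V}\int_{-\infty}^\infty B_{x+\sigma w}(r)\,dr<\infty,$$

and $K$ does not depend on $\delta$. Take absolute values in (4), use $e^{\|v\|_2^2/2}\ge1$, and integrate over $r$. This gives (1), and (2) follows because $\|\delta\|_1^2\le T\|\delta\|_2^2$. ∎

### A.3 Proof of Corollary 2

Let $S(u)$ be the integral in the statement. It is positively homogeneous in $u$, and Lemma 4 bounds it by $J(x)$ on the unit sphere. By (4) and (5), for $0<\|\delta\|_1\le\rho$,

$$\left|\,e^{\|\delta\|_2^2/(2\sigma^2)}\,\frac{W_1(G_x,G_{x+\delta})}{\|\delta\|_2}-\frac1\sigma\, S\!\left(\frac{\delta}{\|\delta\|_2}\right)\right|\le KT\|\delta\|_2.$$

Taking the upper limit as $\delta\to0$ proves the claim. ∎

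### A.4 Proof of Lemma 3

Define

$$\psi(s)=\int_0^{\max(s,0)}\frac{e^{t^2/2}}{1+t^2}\,dt,$$

and let $H_a$ be the cdf of $\psi(a+N)$, with $N$ standard normal. The map $\psi$ is an increasing bijection of $[0,\infty)$. Thus $H_a(r)=0$ for $r<0$, and $H_a(\psi(s))=\Phi(s-a)$ for $s\ge0$. Substituting $r=\psi(s)$ gives

$$\int_{-\infty}^\infty\mathcal I(H_0(r))\,dr=\frac1{\sqrt{2\pi}}\int_0^\infty\frac{ds}{1+s^2}<\infty.$$

For every $a>0$, the same substitution and Tonelli's theorem give

$$W_1(H_0,H_a)=\int_0^\infty\!\!\int_0^a\phi(s-t)\,\psi'(s)\,dt\,ds=\int_0^a\phi(t)\int_0^\infty\frac{e^{st}}{1+s^2}\,ds\,dt=\infty.$$

For (a), take the deterministic forecaster $f(x)=\psi(x)$. Then $G_x=H_x$, and the two displays are the claim.

For (b), let $f(x)$ have cdf $H_0$ for every $x$. Then $G_x=H_0$, so $J$ is finite and constant. The band contains $H_0$ and has lower edge $H_{|\delta|}$, so its area is at least $W_1(H_0,H_{|\delta|})=\infty$. ∎
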